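# One Is Enough: A Single Adversarial Request Inverts a Deep ReLU Classifier under Exact Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

An unlearning system may be asked to delete examples that differ slightly from those it was trained on. Huang et al. (2025) proved that $O(\sqrt n/\varepsilon)$ such examples, each moved by $\varepsilon$, can make a perfect unlearning algorithm misclassify the whole retain set. Their theorem concerns a linear model trained on fewer than $\sqrt d$ Gaussian examples in $\mathbb R^d$, too few to generalize. They left open neural networks, models that generalize, and small forget sets. We address all three in one theorem, on the same distribution and with unlearning that is still perfect. The model is a wide ReLU network of any fixed depth, with random frozen hidden layers and a ridge head with a small penalty $\lambda$. For $n$ up to $d^{6/5}/\log d$, moving **one** forget example by $O((1+n/d)^4\lambda)$ takes the retain error from $0$ to $1$, and the population error from $O(\sqrt{d/n})$ to $1-O(\sqrt{d/n})$. For $n=O(d)$, this radius is optimal up to a constant. We also find the exact attack threshold of the earlier linear model, which shows that it admits no such attack.

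## 1 Introduction

Machine unlearning (Cao & Yang, 2015) lets a data owner withdraw examples from a trained model. A learner $\mathsf L$ is run on $\mathcal D_{\rm train}$. An unlearner $\mathsf U$ later receives $\mathcal D_{\rm forget}\subset\mathcal D_{\rm train}$ and tries to reproduce $\mathsf L(\mathcal D_{\rm retain})$, where $\mathcal D_{\rm retain}=\mathcal D_{\rm train}\setminus\mathcal D_{\rm forget}$. The pair is *perfect* if it always does so exactly.

This guarantee covers only genuine requests. Huang et al. (2025) showed experimentally that small changes to the submitted examples can ruin an image classifier. Their Theorem C.1 gives a formal counterpart for the learner $\sum_i y_ix_i$, which unlearns by subtraction. If $n<\sqrt{d/\log(d/\beta)}$, then with probability $1-\beta$ this learner fits its training set, yet an $\varepsilon$-perturbation of $O(\sqrt n/\varepsilon)$ forget examples makes it misclassify every retained example. To our knowledge, this remains the strongest proved guarantee of its kind.

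That attack adds up many small displacements, so it needs $\varepsilon=\Omega(n^{-1/2})$ even if half of the data is forgotten. Huang et al. suspected a different mechanism in neural networks, in which small input changes are amplified.

**Our contributions.** We study two questions. (**Q1**) *Can one slightly perturbed example invert a neural classifier that generalizes, even under perfect unlearning?* (**Q2**) *How small can the perturbation be?*

- To answer **Q1**, we give a single-example attack on the standard exact unlearner for a ridge head on deep ReLU features (§2 and §3). At a larger radius, which still vanishes with $\lambda$, the attack also keeps the unlearning objective strongly convex.
- To answer **Q2**, we prove that the critical radius is $\Theta(\lambda)$ when $n=O(d)$. We also determine the exact threshold for the pair of Huang et al. at every sample size (§4).
- We give a weaker attack that applies to arbitrary homogeneous features and arbitrary data, under nondegeneracy conditions (§5).

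| | Huang et al. (2025) | Theorem 3.1 |
|---|---|---|
| Model | linear | ReLU network with trained head |
| Unlearning | perfect | perfect |
| Largest sample size | about $\sqrt{d/\log d}$ | $d^{6/5}/\log d$ |
| Perturbed examples | $O(\sqrt n/\varepsilon)$ | $1$ |
| Radius | at least of order $n^{-1/2}$ | $O((1+n/d)^4\lambda)$, for any $\lambda\le1/d$ |
| Retain error | $0\to1$ | $0\to1$ |
| Population error | no guarantee | $O(\sqrt{d/n})\to1-O(\sqrt{d/n})$ |

## 2 Exact Unlearning with One Adversarial Request

### 2.1 Threat Model

**Data distribution.** As in Huang et al., $P_{h^*}$ draws $x\sim\mathcal N(0,I_d/d)$ and sets $y=\operatorname{sign}\langle h^*,x\rangle$, where $\|h^*\|=1$.

**Loss function.** $\mathcal L(f;\cdot)$ is the mean of $\mathbb 1\{yf(x)\le0\}$ over a dataset or a distribution.

**Network.** Set $\phi_0(x)=x$ and $\phi_l(x)=\sqrt{2/p}\,\mathrm{ReLU}(W_l\phi_{l-1}(x))\in\mathbb R^p$ for $l=1,\dots,L$. The entries of the $W_l$ are independent standard Gaussians, independent of the data. The feature map $\phi=\phi_L$ is positively homogeneous: $\phi(\rho x)=\rho\phi(x)$ for $\rho>0$.

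**Learning algorithm.** $\mathsf L(\mathcal D)$ stores
$$A=\lambda I+\sum_{(x,y)\in\mathcal D}\phi(x)\phi(x)^\top,\qquad w=A^{-1}\sum_{(x,y)\in\mathcal D}y\,\phi(x),$$
and predicts with $f(x)=\langle w,\phi(x)\rangle$.

**Unlearning.** Given a request $\mathcal F$, the algorithm $\mathsf U$ returns
$$A'=A-\sum_{(x,y)\in\mathcal F}\phi(x)\phi(x)^\top,\qquad w'=w+(A')^{-1}\sum_{(x,y)\in\mathcal F}(f(x)-y)\phi(x).\tag{1}$$
It rejects the request if $A'$ is singular. We write $f'=\langle w',\phi(\cdot)\rangle$. This is the Newton update of Guo et al. (2020) and Sekhari et al. (2021) for the squared loss. It is a preconditioned gradient ascent step on the request, and it does not read $\mathcal D_{\rm retain}$.

**Adversary.** Let $(x_1,y_1)$ be the first example of $\mathcal D_{\rm forget}$. A *single $\varepsilon$-perturbation* replaces $x_1$ by some $x'$ with $\|x'-x_1\|\le\varepsilon$. All labels and all other inputs are unchanged. Our result, like that of Huang et al., asserts that a harmful perturbation exists. Our construction uses the training set, $h^*$ and the stored model.

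### 2.2 Attack Method

We submit $x'=\rho u$, choosing the direction $u$ first and the length $\rho$ afterwards.

**Lemma 2.1.** Let $\phi$ be positively homogeneous and $\phi(u)\ne0$. Put
$$\psi=\lambda A^{-1}\phi(u),\qquad \ell=\phi(u)^\top A^{-1}\phi(u),\qquad \rho_*=\ell^{-1/2}.$$
For $0<\rho\ne\rho_*$, the request $\{(\rho u,y_1)\}$ gives
$$w'=w-y_1\,\frac{\rho\,(1-\rho y_1f(u))}{\lambda(1-\rho^2\ell)}\,\psi.\tag{2}$$
Moreover, $A'\succ0$ if and only if $\rho<\rho_*$.

*Proof.* The Sherman–Morrison formula gives $(A')^{-1}\phi(u)=A^{-1}\phi(u)/(1-\rho^2\ell)$. Substitute this into (1). The eigenvalues of $A^{-1/2}A'A^{-1/2}$ are $1$ and $1-\rho^2\ell$. ∎

When the model nearly interpolates, each training example has leverage close to $1$, so the pole of (2) lies near $x_1$. Close to the pole, the predictions are governed by $\pm\psi$. The main task is to make $\langle\psi,\phi(\cdot)\rangle$ have the right sign on *every* retained example and on most test inputs. There can be many more retained examples than coordinates of $u$.

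## 3 Theoretical Guarantees for the Attack

**Theorem 3.1 (A Single Adversarial Forget Example).** For every $L\ge1$ and $\beta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $d\ge2$ and
$$C\le n\le \frac{d^{6/5}}{\log d},\qquad 0<\lambda\le\frac1d,\qquad p\ge\lambda^{-9},\qquad 1\le m\le \frac n2,$$
and put $\nu=1+n/d$. Let $\mathcal D_{\rm train}$ consist of $n$ independent samples from $P_{h^*}$, and let $\mathcal D_{\rm forget}$ be a random subset of size $m$. With probability at least $1-\beta$ over the data and the hidden weights:

1. **The model fits and generalizes.** We have $\mathcal L(f;\mathcal D_{\rm train})=0$ and $\mathcal L(f;P_{h^*})\le C\sqrt{d/n}$.
2. **Unlearning is perfect.** On the request $\mathcal D_{\rm forget}$, the algorithm $\mathsf U$ returns $\mathsf L(\mathcal D_{\rm retain})$.
3. **One example inverts the model.** For $\varepsilon=C\nu^4\lambda$, some single $\varepsilon$-perturbation gives
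$$\mathcal L(f';\mathcal D_{\rm retain})=1,\qquad \mathcal L(f';P_{h^*})\ge1-C\sqrt{d/n}.$$
4. **The Hessian can stay positive definite.** If $\lambda\le d^{-2}$, then for $\varepsilon=Cn\nu^3\lambda$ the conclusion of part 3 holds for a request with $A'\succ0$.
5. **Smaller perturbations fail.** For $\varepsilon\le\lambda/C$, every single $\varepsilon$-perturbation gives $\mathcal L(f';\mathcal D_{\rm retain})=0$.

For example, take $m=1$, $n=\lfloor d^{1.1}\rfloor$ and $\lambda=d^{-3}$. A perturbation of norm $O(d^{-2.6})$, applied to an input of norm about $1$, moves the test accuracy from $1-o(1)$ to $o(1)$. With $m=1$, summing and averaging over the forget set coincide, so the attack gains nothing from the size of the request.

The proof is in Appendix A. Its central step shows that a suitable small change of direction makes $\langle\psi,\phi(x)\rangle$ close to a multiple of $\langle h^*,x\rangle$. The remaining error could change signs near the decision boundary, and we compensate for it by an iteration.

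## 4 Limits of Attacks and Defenses

### 4.1 The Linear Pair Withstands a Single Request

Theorem 3.1 uses a different pair from that of Huang et al. The next result shows that a change is necessary. It also extends their attack to every sample size.

**Proposition 4.1.** Consider the learner $\sum_iy_ix_i$ with unlearning by subtraction, on data from $P_{h^*}$. Allow each of $m\ge1$ forget inputs to move by $\varepsilon$. Let $N=n-m\ge1$ and $h_R=\sum_{\mathcal D_{\rm retain}}yx$.

1. If $m\varepsilon>\|h_R\|$, some request gives retain loss $1$ and population loss $1$.
2. If $m\varepsilon<\|h_R\|$, no request gives retain loss $1$.
3. With probability $1-\beta$, we have $\|h_R\|=(1+O_\beta(d^{-1/2}))\sqrt{N+2N^2/(\pi d)}$.

*Proof.* The attainable predictors form the closed ball of radius $m\varepsilon$ around $h_R$.

1. The ball contains $-th^*$ for small $t>0$.
2. Every $h'$ in the ball satisfies $\sum_{\mathcal D_{\rm retain}}y\langle h',x\rangle=\langle h',h_R\rangle>0$, so some summand is positive.
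3. The component of $h_R$ along $h^*$ has mean $N\sqrt{2/(\pi d)}$ and variance at most $N/d$. The orthogonal component has law $\mathcal N(0,(N/d)I_{d-1})$. Apply Chebyshev's inequality to the former and to the squared norm of the latter. ∎

Thus a single request against that pair needs $\varepsilon=\Omega(\sqrt n)$.

### 4.2 Checking Positive Definiteness Is Insufficient

A genuine request always leaves $A'\succ0$, so a deployer might test this condition. The request in part 4 passes the test.

Part 4 also covers a first-order unlearner. Consider descent on the training loss combined with ascent on the request, that is, gradient descent on
$$J(\tilde w)=\frac\lambda2\|\tilde w\|^2+\frac12\sum_{\mathcal D_{\rm train}}(\langle \tilde w,\phi(x)\rangle-y)^2-\frac12\sum_{\mathcal F}(\langle \tilde w,\phi(x)\rangle-y)^2 .$$
This quadratic has Hessian $A'$ and stationary point $w'$. With a small step size, gradient descent therefore converges to the retrained model on a genuine request, and to the inverted model on the request of part 4.

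## 5 Discussions

Gaussian data and random weights are used to push the error toward $1$. Neither is needed to reach chance level, and for that a rescaling of $x_1$ suffices.

**Proposition 5.1.** Let $\phi$ be any positively homogeneous map, such as a pretrained ReLU network without biases. Take any training set whose feature Gram matrix satisfies $\Sigma\succeq\mu_0I$ with $\mu_0>0$, and any test distribution $Q$. Define $\psi,\ell$ as in Lemma 2.1 with $u=x_1$. Suppose that $y_1f(x_1)\ne\sqrt\ell$ and that $\langle\psi,\phi(x)\rangle\ne0$ for $Q$-almost every $x$. Then the accepted requests $\{(\rho x_1,y_1)\}$ satisfy
$$\sup_{1<\rho<1+\lambda/\mu_0}\mathcal L(f';Q)\ge\frac12 .$$

*Proof.* We have $\ell=[\Sigma(\Sigma+\lambda I)^{-1}]_{11}\in[\mu_0/(\mu_0+\lambda),1)$, so $1<\rho_*<1+\lambda/\mu_0$. The numerator in (2) is nonzero at $\rho_*$. Hence the coefficient of $\psi$ tends to $+\infty$ on one side of $\rho_*$ and to $-\infty$ on the other. By dominated convergence, the two one-sided limits of the loss sum to $1$. ∎

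## 6 Related Work

**Machine unlearning.** Cao & Yang (2015) introduced unlearning by subtraction from stored sums. Guo et al. (2020) and Sekhari et al. (2021) developed Newton updates, and Quan et al. (2026) study exact unlearning for ridge heads on frozen backbones. Melamed et al. (2025) prove that gradient ascent approximately unlearns genuine examples in two-layer ReLU networks.

**Malicious requests.** The closest work is Huang et al. (2025). We take from it the data model, the perturbation model and the form of the theorem. Hu et al. (2024) earlier demonstrated over-unlearning through modified requests, and Peng et al. (2026) experimentally attack multimodal models with one perturbed image. Marchant et al. (2022) poison training data to increase the cost of certified removal. In our setting the training data is clean.

**Downdating and kernel methods.** The ill-conditioning of rank-one downdates is classical (Stewart, 1977), and Lemma 2.1 is standard algebra. Our contribution is to control the direction of the resulting error through the network's input. We use the ReLU kernel of Cho & Saul (2009) and a layerwise approximation in the style of Daniely et al. (2016). The linearization of kernel matrices follows El Karoui (2010) and Ghorbani et al. (2021). Our correction scheme is the open-mapping iteration of Graves (1950), applied to inequalities as in Robinson (1976).

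## 7 Conclusion

One slightly perturbed request can invert a neural classifier that generalizes, even though genuine requests are unlearned exactly. For $n=O(d)$, the required radius has the order of the ridge penalty.

The result has several limitations. First, the hidden layers are frozen, the penalty is small, and the width requirement is large and unoptimized. Gradient ascent on all layers is not covered. Second, our construction uses more information than that of Huang et al., which needs only the model and the forget set. It also requires precise tuning of $\rho$, and we do not claim that it evades stronger checks such as $A'\succeq\lambda I$ or validation on held-out data. Finally, the optimal radius for $n\gg d$ and the range $n>d^{6/5}/\log d$ remain open.

## Appendix A Proof of Theorem 3.1

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$ and $\beta$. For vectors and matrices, $O(\cdot)$ refers to the Euclidean and operator norms. An event holds *typically* if it has probability at least $1-\beta/100$, and we intersect fewer than $100$ such events. By increasing $C$, we may assume that $n$ and $d$ are large. Put $\eta=d^{-1/2}\log^{3/2}d$. The assumptions give
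$$\nu\le d^{1/5},\qquad \nu^{5/2}\eta\lesssim1/\log d,\qquad n\le\lambda^{-6/5}.\tag{3}$$

Besides the usual Gaussian and spherical tail bounds, we use two facts.

**Fact A.1** (Vershynin, 2012, Corollary 5.35; Gordon, 1988). Let $Y$ be an $N\times k$ standard Gaussian matrix and let $t\ge0$. Each of the following holds with probability at least $1-2e^{-t^2/2}$.

- For all unit $v$, we have $\big|\|Yv\|-\sqrt N\big|\le\sqrt k+t$.
- For a fixed $T\subset S^{N-1}$, we have $\inf_{z\in T}\|Y^\top z\|\ge\sqrt{k-1}-\mathrm w(T)-t$. Here $\mathrm w(T)=\mathbb E\sup_{z\in T}\langle\Gamma,z\rangle$ with $\Gamma\sim\mathcal N(0,I_N)$.

**Fact A.2** (Vershynin, 2012, Theorem 5.62). Let $Z_1,\dots,Z_n$ be independent unit vectors in $\mathbb R^D$, where $D\ge n$ and $\mathbb EZ_jZ_j^\top=I/D$. For an absolute constant $C_0$,
$$\mathbb E\big\|(\langle Z_i,Z_j\rangle)_{ij}-I\big\|\le C_0\Big(\log n\cdot\mathbb E\max_i\sum_{j\ne i}\langle Z_i,Z_j\rangle^2\Big)^{1/2}.$$

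### A.1 The Kernel and the Data

Let $\kappa_1(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)/\pi$. This equals $2\,\mathbb E[\mathrm{ReLU}(g)\mathrm{ReLU}(g')]$ for standard Gaussians with correlation $t$ (Cho & Saul, 2009). Let $\kappa$ be its $L$-fold composition.

Since $\kappa_1'(t)=\frac12+\frac1\pi\arcsin t$, the function $\kappa$ is $C^1$ on $[-1,1]$, and $\kappa(t)=\sum_ka_kt^k$ with
$$a_k\ge0,\qquad a_0>0,\qquad 0<a_1\le\tfrac12,\qquad \sum_ka_k=\sum_kka_k=1.$$
Put $q(t)=\sum_{k\ge2}a_kt^k$, $\tau=q(1)>0$ and $\gamma=\tau/a_1$. Then $|q'(t)|\le|t|$ and $|q(t)-a_2t^2|\le|t|^3$.

Write $r_j=\|x_j\|$ and $u_j=x_j/r_j$. Let $X$ and $U$ have rows $x_j$ and $u_j$, and let $y=(y_j)_j$. Scalar functions act entrywise. Define
$$R=\operatorname{diag}(r_j),\qquad\Lambda=\lambda R^{-2},\qquad M=\kappa(UU^\top)+\Lambda,\qquad B=U^\top U+\gamma I,$$
$$K_0=a\mathbf 1\mathbf 1^\top+a_1UU^\top+\tau I,\qquad a=a_0+a_2/d.$$

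**Lemma A.3.** Let $\mu=\mathbb E|\langle u_1,h^*\rangle|\asymp d^{-1/2}$. Typically,
$$\max_j|r_j-1|+\max_{i\ne j}|\langle u_i,u_j\rangle|\lesssim\eta,\tag{4}$$
$$\|X\|+\|U\|+\|B-\nu I\|\lesssim\sqrt\nu,\qquad\|B^{-1}\|\lesssim1/\nu,\qquad\|U-X\|\lesssim\sqrt\nu\,\eta,\tag{5}$$
$$\|U^\top\mathbf 1\|+|\mathbf 1^\top y|+\|U^\top y-n\mu h^*\|\lesssim\sqrt n,\tag{6}$$
$$\|M-K_0\|\lesssim\nu\eta,\qquad\|M^{-1}\|\lesssim1.\tag{7}$$

*Proof.* Tail bounds and a union bound give (4).

Fact A.1 gives $\|X^\top X-\nu I\|\lesssim\sqrt\nu$. Together with $U=R^{-1}X$, this yields (5). When $\nu$ is bounded, the estimate on $B^{-1}$ comes from $B\succeq\gamma I$.

Each term of (6) has second moment at most $n$, so Markov's inequality applies.

For (7), let $t_{ij}=\langle u_i,u_j\rangle$. The diagonal entries of $M-K_0$ are $O(1/d)$. The other entries are $a_2(t_{ij}^2-1/d)+O(|t_{ij}|^3)$. Since $\mathbb Et_{ij}^6\le15/d^3$, the cubic remainders typically have Frobenius norm $O(n/d^{3/2})=O(\nu\eta)$.

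For the quadratic part, set $Z_j=(u_ju_j^\top-I/d)/\sqrt{1-1/d}$. These are unit vectors in the space of traceless symmetric matrices, whose dimension is at least $d^2/2\ge n$. They satisfy the covariance assumption of Fact A.2, because $\mathbb E(u_j^\top Su_j)^2=2\|S\|_F^2/(d(d+2))$ on that space. Also,
$$\langle Z_i,Z_j\rangle=\frac{t_{ij}^2-1/d}{1-1/d},\qquad \mathbb E\max_{i\ne j}t_{ij}^4\lesssim \frac{\log^2d}{d^2}.$$
So the quadratic part typically has norm $O(\sqrt n\log^{3/2}d/d)=O(\nu\eta)$. Finally, $K_0\succeq\tau I$ and $\nu\eta=o(1)$, which bounds $M^{-1}$. ∎

**Lemma A.4 (Finite width).** Condition on the data and fix a further unit vector $u_0$. Put $\mathrm{err}(z,z')=\langle\phi(z),\phi(z')\rangle-\kappa(\langle z,z'\rangle)$. Typically, $\phi$ is $5^L$-Lipschitz and
$$\sum_{i,j=0}^n\mathrm{err}(u_i,u_j)^2+\sum_{j=0}^n\mathbb E_z\,\mathrm{err}(z,u_j)^2\le\lambda^6,\tag{8}$$
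where $z$ is uniform on the sphere.

*Proof.* Fact A.1 gives $\|W_l\|\le3\sqrt p$ for all $l$, which implies the Lipschitz bound.

Fix two unit inputs. Let $\Sigma$ be the $2\times2$ Gram matrix of their features at layer $l$. Its ideal value has unit diagonal and off-diagonal entry $t_l$, the $l$-th iterate of $\kappa_1$ on their inner product. Let $\Delta_l$ be the largest entrywise error, so $\Delta_0=0$.

Write $g=\sqrt{\Sigma_{11}\Sigma_{22}}$ and $\Sigma_{12}=gt$ with $|t|\le1$. Then $|g-1|\le\Delta_l$ and $|t-t_l|\le2\Delta_l$. At the next layer, the conditional means of the entries are $\Sigma_{11}$, $\Sigma_{22}$ and $g\kappa_1(t)$. Since $\kappa_1$ is $1$-Lipschitz, each is within $3\Delta_l$ of its ideal value. Each conditional variance is at most $6(1+\Delta_l)^2/p$. Hence
$$\|\Delta_{l+1}\|_{L^2}\le3\|\Delta_l\|_{L^2}+\sqrt{18/p}\,(1+\|\Delta_l\|_{L^2}),$$
and $\mathbb E\Delta_L^2\lesssim1/p$. The left side of (8) thus has expectation $O(n^2/p)=O(\lambda^{6.6})$. Markov's inequality finishes the proof. ∎

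**Lemma A.5 (Population error).** Assume (8) and $n\ge d$. Let $\Psi=\sum_{j=0}^nc_j\phi(u_j)$ and $\theta=\sum_{j=0}^nc_ju_j$. Suppose that, for some $s>0$,
$$\|\theta-sh^*\|\lesssim\frac s{\sqrt\nu},\qquad\Big|\sum_jc_j\Big|\lesssim\frac s{\sqrt n},\qquad\|\Psi\|+\lambda\|c\|\lesssim\nu s.$$
Then $\mathcal L(\langle\Psi,\phi(\cdot)\rangle;P_{h^*})\lesssim\sqrt{d/n}$.

*Proof.* By homogeneity, we may take the test input $z$ uniform on the sphere.

The positive semidefinite kernel $q(\langle z,z'\rangle)$ is diagonal in spherical harmonics and has trace $\tau\le1$. With $t=\langle z,h^*\rangle$, its degree-one eigenvalue is $\mathbb E[tq(t)]\le\mathbb Et^4\le3/d^2$. Each higher degree has multiplicity at least $d^2/2$, and hence eigenvalue at most $2/d^2$. Expanding in this basis gives
$$\operatorname{Var}_z\Big(\sum_jc_jq(\langle z,u_j\rangle)\Big)\le\frac3{d^2}\sum_{i,j}c_ic_jq(\langle u_i,u_j\rangle)\le\frac3{d^2}\big(\|\Psi\|^2+\lambda^3\|c\|^2\big).$$
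The last step uses (8) and the positive semidefiniteness of $\kappa-q$.

Let $\alpha=\sqrt{d/n}\asymp\nu^{-1/2}$ and $\bar\kappa=\mathbb E\kappa(t)\in[0,1]$. Using (8) again, and $\nu^{7/4}\le\sqrt d$, we get
$$\langle\Psi,\phi(z)\rangle=\bar\kappa\sum_jc_j+a_1\langle\theta,z\rangle+F(z),\qquad\|F\|_{L^2}\lesssim\frac{\|\Psi\|+\lambda\|c\|}d\lesssim\frac{\alpha^{3/2}s}{\sqrt d}.$$

We may assume that $\alpha$ is below a small constant. Then $\|\theta\|\asymp s$, and the angle between $\theta$ and $h^*$ is $O(\alpha)$. For a suitable constant $C'$, a mistake requires one of three events:

- $\langle\theta,z\rangle$ and $\langle h^*,z\rangle$ have different signs;
- $|\langle\theta,z\rangle|\le C'\alpha s/\sqrt d$;
- $|F(z)|\ge\alpha s/\sqrt d$.

Each has probability $O(\alpha)$. The reasons are, respectively, the angle bound, the bounded density of $\sqrt d\,t$, and Markov's inequality for $F^2$. ∎

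### A.2 Steering All Retained Examples

The next lemma solves $n-1$ linear inequalities using directions that barely interact with $u_1$ or with the constant part of the kernel.

**Lemma A.6.** There is a constant $C_1$ such that, typically, some subspace $V\perp h^*$ has the following properties.

(a) Every $v\in\mathcal V:=\mathbb Rh^*+V$ satisfies $|\mathbf 1^\top Uv|\lesssim\sqrt{n\nu}\,\eta\|v\|$ and $|\langle u_1,Bv\rangle|\lesssim\nu\eta\|v\|$.

(b) For every $b=(b_2,\dots,b_n)$ there is $v_b\in V$ with $\|v_b\|\le C_1\|b\|$ such that
$$\mathsf S(b):=C_1\nu\|b\|h^*+v_b\quad\text{satisfies}\quad y_j\langle x_j,\mathsf S(b)\rangle\ge b_j\quad\text{for all }j\ge2.$$

*Proof.* Let $\bar u$ be the normalized projection of $u_1$ onto $(h^*)^\perp$. Typically $|\langle u_1,h^*\rangle|+\|u_1-\bar u\|\lesssim d^{-1/2}$. Condition on $x_1$ and put $N=n-1$.

For $j\ge2$, decompose $\sqrt d\,x_j$ into its coordinate $\omega_j$ along $h^*$, its coordinate $\xi_j$ along $\bar u$, and a remaining row $Y_j\in\mathbb R^{d-2}$. Then $\omega$, $\xi$ and $Y$ are independent standard Gaussian arrays, and $y_j=\operatorname{sign}\omega_j$. Set $D=\operatorname{diag}(y_2,\dots,y_n)$ and
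$$Z=\operatorname{span}(\mathbf 1,\xi)\subset\mathbb R^N,\qquad V=(Y^\top Z)^\perp\subset\{h^*,\bar u\}^\perp\cong\mathbb R^{d-2}.$$

*Part (a).* By (5), replacing $U$ by $X$ and $u_1$ by $\bar u$ changes the two expressions by at most the claimed orders. For $v\in V$ we have $\langle x_1,v\rangle=0$, so both new expressions vanish. For $v=h^*$, typically $|\mathbf 1^\top Xh^*|\lesssim\sqrt{n/d}$ and
$$|\bar u^\top(X^\top X+\gamma I)h^*|\le|\langle x_1,\bar u\rangle\langle x_1,h^*\rangle|+|\langle\xi,\omega\rangle|/d\lesssim d^{-1/2}+\sqrt n/d.$$
Linearity gives (a).

*Part (b), step 1: the subspace $Z$ causes little cancellation.* Each of the four events $\{y_j=\pm1,\ \pm y_j\xi_j\ge1\}$ has probability above $0.07$. Typically, each occurs for at least $N/20$ indices, and $\|\xi\|\le2\sqrt N$.

Let $\zeta\in\mathbb R^N_{\ge0}$ and $z=\alpha\mathbf 1+\alpha'\xi$. On one of these four index sets, $y_j(D\zeta+z)_j\ge|\alpha|+|\alpha'|$. Since $\|z\|\le2\sqrt N(|\alpha|+|\alpha'|)$, we get
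$$\|z\|\le9\|D\zeta+z\|,\qquad\|\zeta\|\le10\|D\zeta+z\|.\tag{9}$$

*Step 2: a Gaussian width bound.* For a constant $\vartheta\in(0,\frac12]$, let
$$T=\{D\zeta+z:\ \zeta\ge0,\ z\in Z,\ \|D\zeta+z\|=1,\ \nu\langle\zeta,|\omega|\rangle\le\vartheta\sqrt d\}.$$
Put $\chi=\nu/\sqrt\vartheta$. For every $\Gamma\in\mathbb R^N$,
$$\langle\Gamma,D\zeta\rangle\le\chi\langle\zeta,|\omega|\rangle+\|\zeta\|\,\|(|\Gamma|-\chi|\omega|)_+\|.$$
By (9) and $\dim Z\le2$, it follows that
$$\mathrm w(T)\le\sqrt{\vartheta d}+10\,\mathbb E_\Gamma\|(|\Gamma|-\chi|\omega|)_+\|+13.$$
For each coordinate,
$$\mathbb E(|\Gamma_j|-\chi|\omega_j|)_+^2\le\mathbb E\big[\Gamma_j^2\,\mathbb 1\{|\omega_j|\le|\Gamma_j|/\chi\}\big]\le2/\chi.$$
As $N\le\nu d$, the middle term in the width bound has expectation at most $10\sqrt{2d}\,\vartheta^{1/4}$. For a small enough constant $\vartheta$, we therefore typically have $\mathrm w(T)\le\sqrt d/4$.

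The set $T$ is independent of $Y$, so Fact A.1 typically gives $\|Y^\top t\|\ge\sqrt d/2$ for all $t\in T$. By the definition of $T$, homogeneity and (9),
$$\|Y^\top(D\zeta+z)\|+\nu\langle\zeta,|\omega|\rangle\ge\frac{\vartheta\sqrt d}{10}\|\zeta\|\qquad\text{for all }\zeta\ge0,\ z\in Z.\tag{10}$$

*Step 3: duality.* Take $C_1=10/\vartheta$. The projection of $Y^\top D\zeta$ onto $V$ has norm $\min_{z\in Z}\|Y^\top(D\zeta+z)\|$. Hence (10) gives, for every $\zeta\ge0$,
$$\max_{v\in V,\ \|v\|\le C_1\|b\|}\ \sum_{j\ge2}\zeta_jy_j\langle x_j,C_1\nu\|b\|h^*+v\rangle\ge\|b\|\|\zeta\|\ge\langle\zeta,b\rangle.$$
Apply the minimax theorem with $\zeta$ in the probability simplex. It yields one $v$ satisfying all the inequalities. ∎

### A.3 Constructing the Direction of the Request

**Lemma A.7.** Assume the conclusions of Lemmas A.3 and A.6. For each sign $\varsigma\in\{\pm1\}$ and each $\sigma\in[\lambda,1/d]$, there are a unit vector $u$ and a number $s\asymp\nu\sigma$, not depending on the hidden weights, with the following properties. Writing $G=M^{-1}\kappa(Uu)$ and $\theta=u-U^\top G$:

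(i) $\varsigma y_jG_j\ge\sigma/\sqrt n$ for all $j\ge2$.

(ii) $\|u-u_1\|\lesssim\nu^2\sigma$ and $\|G-e_1\|\lesssim\nu^{3/2}\sigma$.

(iii) $\|\varsigma\theta-sh^*\|\lesssim s/\sqrt\nu$ and $|1-\mathbf 1^\top G|\lesssim s/\sqrt n$.

(iv) If $\sigma/\lambda$ exceeds a suitable constant, then $\|\theta\|\ge s/2$.

*Proof. Step 1: linearization.* On $\mathcal B=\{v\in\mathcal V:\|v\|\le\eta/\nu\}$, define
$$u(v)=\frac{u_1+Bv}{\|u_1+Bv\|},\qquad G(v)=M^{-1}\kappa(Uu(v)),\qquad E(v)=G(v)-e_1-Xv.$$
On this set, $\|Bv\|+\|u(v)-u_1\|\lesssim\eta$.

Let a dot denote the derivative along a unit vector $v'\in\mathcal V$. Then $\dot u=(I-uu^\top)Bv'/\|u_1+Bv\|$. Lemma A.6(a) gives
$$|\langle u,Bv'\rangle|\le|\langle u_1,Bv'\rangle|+\|u-u_1\|\|B\|\lesssim\nu\eta.$$
Therefore
$$\dot u=Bv'+O(\nu\eta).\tag{11}$$

The $j$-th coordinate of the derivative of $q(Uu)$ is $q'(\langle u_j,u\rangle)\langle u_j,\dot u\rangle$. For $j\ge2$ the first factor is $O(\eta)$, so these coordinates together have norm $O(\eta\|U\dot u\|)=O(\nu^{3/2}\eta)$. For $j=1$, we have $|\langle u_1,\dot u\rangle|=|\langle u_1-u,\dot u\rangle|\lesssim\nu\eta$. Thus
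$$M\dot G=a_1U\dot u+O(\nu^{3/2}\eta)=a_1UBv'+O(\nu^{3/2}\eta).\tag{12}$$

Next, $K_0U=a\mathbf 1\mathbf 1^\top U+a_1UB$. Combining this with (7) and (12) gives
$$\dot G=Uv'-a(\mathbf 1^\top Uv')M^{-1}\mathbf 1+O(\nu^{3/2}\eta).$$
We have $\|M-a\mathbf 1\mathbf 1^\top\|\lesssim\nu$ and
$$an\,M^{-1}\mathbf 1=\mathbf 1-M^{-1}(M-a\mathbf 1\mathbf 1^\top)\mathbf 1,$$
so $\|M^{-1}\mathbf 1\|\lesssim\nu/\sqrt n$. By Lemma A.6(a) and (5), we conclude that
$$E\text{ is }O(\nu^{3/2}\eta)\text{-Lipschitz on }\mathcal B,\qquad\|E(0)\|=\|M^{-1}\Lambda e_1\|\lesssim\lambda.\tag{13}$$

*Step 2: correcting the error.* Start from $v^0=0$ and $b^0_j=\sigma/\sqrt{n-1}+|E_j(0)|$ for $j\ge2$, so that $\|b^0\|\asymp\sigma$. Iterate
$$v^{k+1}=v^k+\varsigma\,\mathsf S(b^k),\qquad b_j^{k+1}=|E_j(v^{k+1})-E_j(v^k)|.$$
We have $\|\mathsf S(b)\|\le2C_1\nu\|b\|$. While the iterates lie in $\mathcal B$, (13) and (3) give
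$$\|b^{k+1}\|\le O(\nu^{5/2}\eta)\|b^k\|\le\|b^k\|/2.$$
By induction, all iterates have norm $O(\nu\sigma)=O(\nu/d)=o(\eta/\nu)$, so they do remain in $\mathcal B$. They converge to a vector
$$v=\varsigma(s_0h^*+v_\perp),\qquad s_0=C_1\nu\sum_k\|b^k\|\asymp\nu\sigma,\qquad v_\perp\in V,\quad\|v_\perp\|\le s_0/\nu.$$
Summing the inequalities of Lemma A.6(b) and using the triangle inequality, we get
$$\varsigma y_j\langle x_j,v\rangle\ge\sum_kb^k_j\ge\sigma/\sqrt n+|E_j(v)|\qquad(j\ge2).$$
Take $u=u(v)$ and $s=\gamma s_0$. The last display proves (i).

*Step 3: the remaining estimates.* Put $g=G-e_1=Xv+E(v)$. By (13), $\|E(v)\|\lesssim\lambda+\sigma/\log d$. Integrating (11) gives $u-u_1=Bv+O(\nu\eta\|v\|)$. These estimates prove (ii). They also give
$$\theta=u-u_1-U^\top g=\gamma v+O\big(\sqrt\nu(\lambda+\sigma/\log d)\big).$$
This proves the first half of (iii), and it proves (iv) because $\gamma\|v\|\ge s$.

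Finally, integrating the first equality of (12) gives $Mg=a_1U(u-u_1)+O(\sigma)$. By (7), (ii) and (3), the same holds with $K_0$ in place of $M$. Rearranging,
$$a(\mathbf 1^\top g)\mathbf 1+\tau g=a_1U\theta+O(\sigma).$$
Multiply by $\mathbf 1^\top$ and use (6). This gives $|\mathbf 1^\top g|\lesssim(\|\theta\|+\sigma)/\sqrt n\lesssim s/\sqrt n$, which completes (iii). ∎

### A.4 Completing the Proof

It suffices to prove parts 3–5 for $m=1$. Indeed, (1) subtracts the request's contributions from both $A$ and $Aw$. The $m-1$ unchanged examples therefore cancel exactly. What remains is a single request against an i.i.d. sample of size $n-m+1\in[n/2,n]$, and this affects only $C$.

We assume the conclusions of Lemmas A.3 and A.6. We apply Lemma A.4 with $u_0$ equal to each of the at most two directions used below. This is legitimate because those directions do not depend on the hidden weights.

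Let $\Phi$ have rows $\phi(u_j)$, and put $\widehat M=\Phi\Phi^\top+\Lambda$ and $H=\widehat M^{-1}$. By (7) and (8),
$$\|\widehat M-K_0\|\lesssim\nu\eta,\qquad\|\Phi^\top H\|^2\le\|H\|\lesssim1.$$
Since $A=\lambda I+\Phi^\top R^2\Phi$, the Woodbury identity gives
$$\lambda A^{-1}=I-\Phi^\top H\Phi,\qquad A^{-1}\Phi^\top=\Phi^\top HR^{-2},\qquad w=\Phi^\top c,\quad c:=HR^{-1}y.\tag{14}$$
In particular, $\|c\|+\|w\|\lesssim\sqrt n$.

**Part 1.** By (14),
$$|f(x_j)-y_j|=\lambda|c_j|/r_j\lesssim\lambda\sqrt n=o(1),\tag{15}$$
so the training loss is zero.

The population bound is trivial for $n<d$, so let $n\ge d$. Put $\theta=U^\top c$ and $\bar c=\mathbf 1^\top c$. The equation $\widehat Mc=R^{-1}y$ becomes
$$a\bar c\,\mathbf 1+a_1U\theta+\tau c=y+e,\qquad\|e\|\lesssim\nu\eta\sqrt n\lesssim\nu^{-3/2}\sqrt n.\tag{16}$$
Multiplying (16) by $c^\top$ gives $\|\theta\|\lesssim\sqrt n$. Multiplying it by $\mathbf 1^\top$ and using (6) gives
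$$|\bar c|\lesssim(1+\|\theta\|)/\sqrt n+\nu^{-3/2}\lesssim1.\tag{17}$$
Multiplying it by $U^\top$ now gives $a_1B\theta=n\mu h^*+O(\sqrt n)$.

Let $s=n\mu/(a_1\nu)\asymp\sqrt d$. By (5), $\|B^{-1}-I/\nu\|\lesssim\nu^{-3/2}$, and hence $\|\theta-sh^*\|\lesssim s/\sqrt\nu$. Substituting back into (17) gives $|\bar c|\lesssim s/\sqrt n$. Also $\|w\|+\lambda\|c\|\lesssim\nu s$. Lemma A.5 therefore applies with $\Psi=w$.

**Part 2.** On a genuine request, $A'=\lambda I+\sum_{\mathcal D_{\rm retain}}\phi(x)\phi(x)^\top$. Multiplying (1) by $A'$ gives $A'w'=\sum_{\mathcal D_{\rm retain}}y\,\phi(x)$.

**Common argument for parts 3 and 4.** Take $u$ from Lemma A.7, with $\varsigma$ and $\sigma$ to be specified. Define $\psi,\ell,\rho_*$ as in Lemma 2.1, and let $\widehat G=H\Phi\phi(u)$.

By (8), $\|\widehat G-G\|\lesssim\lambda^3$. Since $n\lambda^3=o(\sigma)$, conclusions (i)–(iv) hold with $\widehat G$ in place of $G$, up to constant factors.

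By (14), $\psi=\phi(u)-\Phi^\top\widehat G$ and $\Phi\psi=\Lambda\widehat G$. Using also $\ell=\psi^\top A\psi/\lambda^2$, we obtain
$$\langle\psi,\phi(x_j)\rangle=\frac{\lambda\widehat G_j}{r_j},\qquad f(u)=\sum_j\frac{y_j\widehat G_j}{r_j},\qquad\ell=\sum_j\frac{\widehat G_j^2}{r_j^2}+\frac{\|\psi\|^2}\lambda.\tag{18}$$
Moreover,
$$\|\psi\|\le\|\phi(u)-\phi(u_1)\|+\lambda\|A^{-1}\phi(u_1)\|\lesssim\nu^2\sigma.\tag{19}$$

By (i) and (18), the head $\varsigma\psi$ classifies every retained example correctly. For $n\ge d$, Lemma A.5 applies to it with coefficients $\varsigma(1,-\widehat G)$, by (ii), (iii) and (19). So its population loss is $O(\sqrt{d/n})$, a bound that is trivial for $n<d$.

Next, (ii), (18) and (19) give $r_1^2\ell=1+O(\nu^4\sigma^2/\lambda)$. The error term will be $o(1)$ for both choices of $\sigma$ below. Hence
$$\|\rho_*u-x_1\|\le|\rho_*-r_1|+r_1\|u-u_1\|\lesssim\nu^4\sigma^2/\lambda.\tag{20}$$

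Suppose now that
$$y_1f(u)<\sqrt\ell.\tag{21}$$
Then the numerator in (2) is positive at $\rho_*$. Let $\rho\to\rho_*$ from below if $\varsigma=y_1$, and from above if $\varsigma=-y_1$. In both cases
$$w'=w-t(\rho)\,\varsigma\psi,\qquad t(\rho)\to+\infty.$$
Every example that $\varsigma\psi$ classifies correctly eventually receives a strictly wrong sign from $f'$.

For $\rho$ close enough to $\rho_*$, the finite retain set is therefore entirely misclassified. By Fatou's lemma, the population loss is then also at least $1-O(\sqrt{d/n})$. The bound (20) persists for $\rho u$ with a larger constant. It remains to choose $\varsigma$ and $\sigma$ so that (21) holds.

**Part 3.** Take $\varsigma=-y_1$ and $\sigma=\lambda$. By (i), $y_1y_j\widehat G_j<0$ for every $j\ge2$. So (18) gives
$$y_1f(u)<\widehat G_1/r_1\le\sqrt\ell,$$
which is (21). The radius in (20) is $O(\nu^4\lambda)$, and this is $o(1)$ by (3).

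**Part 4.** Take $\varsigma=y_1$ and $\sigma=C_2\lambda\sqrt{n/\nu}$ for a large constant $C_2$. Since $1\le n/\nu\le d$ and $\lambda\le d^{-2}$, we have $C_2\lambda\le\sigma\le1/d$ for large $d$. Put
$$\delta=\sqrt n\,\nu^{3/2}\sigma=C_2n\nu\lambda=o(1).$$
By (ii), (18) and the Cauchy–Schwarz inequality,
$$r_1^2f(u)^2\le\widehat G_1^2+O(\delta).$$
On the other hand, the kernel $\kappa(t)-a_1t$ is positive semidefinite. Hence (8) and (iv) give
$$\|\psi\|^2\ge a_1\|u-U^\top\widehat G\|^2-O(\lambda^3)\gtrsim\nu^2\sigma^2=C_2\lambda\delta.$$
By (18), $r_1^2\ell-\widehat G_1^2\gtrsim C_2\delta$. The implied constants do not depend on $C_2$, so (21) holds once $C_2$ is large enough.

Here $\rho<\rho_*$, so $A'\succ0$ by Lemma 2.1. The radius in (20) is $O(n\nu^3\lambda)$, and this is $O(d^{-1/5})=o(1)$.

**Part 5.** Write $\phi(x')=\phi(x_1)+\Delta$, where $\|\Delta\|\le5^L\varepsilon$. By (14), $\|A^{-1}\Phi^\top\|\lesssim1$ and
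$$\Phi A^{-1}\phi(x_1)=r_1^{-1}(e_1-\Lambda He_1).\tag{22}$$
Since $H_{11}\ge1/\widehat M_{11}\gtrsim1$, there is a constant $c_*>0$ with
$$\phi(x_1)^\top A^{-1}\phi(x_1)=1-\Lambda_{11}H_{11}\le1-c_*\lambda.$$
Thus, for $\varepsilon\le\lambda/C$ with $C$ large,
$$\ell':=\phi(x')^\top A^{-1}\phi(x')\le1-c_*\lambda+O(\varepsilon+\varepsilon^2/\lambda)\le1-c_*\lambda/2.$$

By (15) and $\|w\|\lesssim\sqrt n$, we have $|f(x')-y_1|\lesssim\lambda\sqrt n$. By (22), $|\phi(x_j)^\top A^{-1}\phi(x')|\lesssim\lambda$ for $j\ge2$. The Sherman–Morrison formula now gives
$$|f'(x_j)-f(x_j)|=\frac{|f(x')-y_1|}{1-\ell'}\,\big|\phi(x_j)^\top A^{-1}\phi(x')\big|\lesssim\lambda\sqrt n=o(1).$$
Together with (15), this shows that every retained example keeps its correct sign. ∎
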